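\documentclass[11pt]{article}

\usepackage{amssymb,amsthm,amsmath}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\Lord}{L_{\rm ord}}
\def\A{\mathcal{A}}
\def\idle{{\tt idle}}

\title{On Patrolling a Closed Fence with and without Overtaking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Suppose that $k$ agents with maximum speeds $v_1\geq\ldots\geq v_k$, free to move
in both directions, must visit every point of a closed fence at least once per unit
of time. The partition, runners and train algorithms all keep the agents in a fixed
cyclic order. We study how long a fence can be patrolled in this way, and how much is
gained by letting agents overtake.

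In particular:
(i) without overtaking, the length is at most
$\Phi=\max_r (v_1+\ldots+v_r+rv_r)/2$, and a new algorithm attains
$\Phi-O(v_1\log k)$ for all speeds;
(ii) for some speeds the logarithmic error term is necessary;
(iii) the factor $2/3$ by which the train algorithm of Dumitrescu, Ghosh and T\'oth
can improve on the idle times of the other two algorithms is best possible without
overtaking, while with overtaking the best factor is $1/2$. This factor is
approached for the harmonic speeds $v_i=1/i$, with a single agent involved in all
the overtaking.
\end{abstract}

\section{Introduction} \label{sec:intro}

Mobile agents $a_1,\ldots,a_k$ with maximum speeds $v_1\geq\ldots\geq v_k>0$ move
forever along a \emph{fence}, which is a segment or a circle. The \emph{idle time}
of their schedule is the supremum of the lengths of the time intervals in which some
point receives no visit. The problem of minimizing it is due to Czyzowicz
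et~al.~\cite{CGKK11}. Here the fence is a circle, and both directions of motion are
allowed. We say that a schedule \emph{patrols} the circle if its idle time is at
most $1$. By scaling, patrolling a circle of length $\ell$ is the same as achieving
idle time at most $1/\ell$ on a circle of length $1$. Write $S_r=v_1+\ldots+v_r$.
Since $a_i$ covers a length of at most $v_i$ in unit time, every patrolled circle
satisfies the \emph{volume bound} $\ell\leq S_k$.

Two algorithms were proposed in~\cite{CGKK11}. The \emph{partition} algorithm $\A_1$
gives $a_i$ a private arc of length $v_i/2$, and so patrols length $S_k/2$. The
\emph{runners} algorithm $\A_2$ sends the $r$ fastest agents around the circle,
evenly spaced and at speed $v_r$; with the best $r$ it patrols length $\max_r rv_r$.
Dumitrescu, Ghosh and T\'oth~\cite{DGT14} added the \emph{train} algorithm $\A_3$,
in which $a_2,\ldots,a_k$ circle in single file while $a_1$ shuttles across the gap
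between the two ends of the file. For $v_1=1$ and $v_2=\ldots=v_k=1/k$ they showed that
\begin{equation} \label{eq:train}
\frac{\idle(\A_3)}{\min\{\idle(\A_1),\idle(\A_2)\}}
\underset{k\to\infty}{\longrightarrow} \frac23 .
\end{equation}

In none of these algorithms does an agent pass another. The need for overtaking on
the circle was left open in~\cite{CGKK11} and taken up in~\cite[Section~3]{DGT14}.
The answer given there is partial, since in that example the same idle time is
obtained without overtaking by discarding the slow agents. We show that the
constant in~\eqref{eq:train} is tied to this question: no schedule can improve it
unless some agents pass each other.

\paragraph{Historical perspective.}
On a segment, $\A_1$ is optimal among schedules without overtaking. This observation
of Czyzowicz et~al.\ (see~\cite[Section~1.2.1]{HKMPP19}) is proved by induction from
an endpoint. It fails on a circle, where all the agents can drift together.
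With overtaking, the idle time of $\A_1$ on a segment was improved, for suitable
speeds, by the factor $41/42$ by Kawamura and Kobayashi~\cite{KK15}. Factors
approaching $24/25$, $3/4$ and finally $1/2$ were then obtained in~\cite{DGT14},
by Kawamura and Soejima~\cite{KS20}, and by Haeupler et~al.~\cite{HKMPP19},
respectively. In the last construction almost all of the total speed belongs to
agents of one speed, so on a circle $\A_2$ does asymptotically as well with the same
agents. The results on circles in~\cite{HKMPP19,KS20} concern the unidirectional
variant. For the bidirectional circle, Haeupler et~al.\ note that they know of no
scheme that has been proposed as optimal for all speeds.

\paragraph{Notation and terminology.}
The circle of length $\ell$ is $\RR/\ell\ZZ$. The trajectory of an agent of maximum
speed $v$ is lifted to a $v$-Lipschitz function $f:[0,\infty)\to\RR$. Our
impossibility results assume nothing more, and our constructions are piecewise
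linear. A schedule patrols the circle if and only if each point is visited in each
closed time interval of length $1$. A schedule may discard agents, and these are
removed from the fence.

A schedule that uses $r$ agents is \emph{ordered}, or \emph{without overtaking}, if
their trajectories can be numbered and lifted so that
$$ f_1(t)\leq f_2(t)\leq\ldots\leq f_r(t)\leq f_1(t)+\ell \qquad\text{for all } t. $$
Agents may meet, and the cyclic order need not be related to the speeds. We extend
the numbering to all integers by $f_{i+r}=f_i+\ell$. Let $L$ be the supremum of the
lengths that the given agents can patrol, and $\Lord$ the supremum over ordered
schedules. Put
$$ \Phi_r=\frac{S_r+rv_r}{2}, \qquad \Phi=\max_{1\leq r\leq k}\Phi_r . $$
For a function $f$, let $f^+(t)$ and $f^-(t)$ be its maximum and its minimum over
the \emph{window} $[t-\frac12,t+\frac12]$. As usual, $H_n=\sum_{i=1}^n 1/i$.

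\paragraph{Our results.}
\begin{enumerate}

\item Consider ordered schedules.

(i) For all speeds, $\Lord\leq\Phi$. Hence no ordered schedule has idle time below
$\frac23\min\{\idle(\A_1),\idle(\A_2)\}$.
See Theorem~\ref{thm:upper} and Corollary~\ref{cor:2/3}, Section~\ref{sec:upper}.

(ii) For all speeds, a new algorithm $\A_4$ gives an ordered schedule that patrols
length at least $\Phi-v_1(2\log_2k+5)$. In particular, if $v_1/S_k\to0$, the optimal
idle time without overtaking on a circle of length $1$ is $(1+o(1))/\Phi$.
See Theorem~\ref{thm:convoy}, Section~\ref{sec:convoy}.

(iii) The error term has the right order in the worst case: for $v_i=1+1/i$ we have
$\Lord=\Phi-\Theta(\log k)$. See Theorem~\ref{thm:log}, Section~\ref{sec:log}.

\item Consider schedules with overtaking.

(i) For all speeds and $k\geq2$, a length of at least $(S_k-v_1)/(1+2v_2/v_1)$ can be
patrolled so that no two of the agents $a_2,\ldots,a_k$ pass each other.
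See Theorem~\ref{thm:pass}, Section~\ref{sec:pass}.

(ii) For harmonic speeds, $L\geq H_k-\ln\ln k-O(1)$, whereas $\Lord\leq(H_k+1)/2$.
It follows that the supremum of $L/\Lord$ over all instances is exactly $2$, and that
for unrestricted schedules the best constant in place of $2/3$ in~\eqref{eq:train}
is $1/2$. See Corollary~\ref{cor:1/2}, Section~\ref{sec:pass}.

\end{enumerate}

\section{Circle Patrolling without Overtaking} \label{sec:upper}

In an ordered schedule, patrolling is a condition on pairs of neighbors.

\begin{lemma} \label{lem:link}
An ordered schedule patrols the circle if and only if
$f_{i+1}^-(t)\leq f_i^+(t)$ for all $i\in\ZZ$ and $t\geq\frac12$.
\end{lemma}
\begin{proof}
All points are visited in the window of $t$ if and only if the intervals
$[f_i^-(t),f_i^+(t)]$, $i\in\ZZ$, cover $\RR$. Both endpoints are nondecreasing in
$i$ and tend to $\pm\infty$ as $i\to\pm\infty$. So the intervals cover $\RR$ if and
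only if there is no gap between two consecutive ones.
\end{proof}

For an ordered schedule with $r$ agents, let $w_i$ be the maximum speed of the agent
that follows $f_i$, and put
$$ W=w_1+\ldots+w_r, \qquad w_{\min}=\min_i w_i, \qquad D=\ell-W/2 . $$
We move from each agent to the next, as in the proofs for the segment
in~\cite{CGKK11} and~\cite[Section~4]{HKMPP19}. On a circle this brings us back to
the first agent at a different time.

\begin{lemma} \label{lem:round}
Suppose that an ordered schedule patrols the circle, and let $i\in\ZZ$.
\begin{enumerate} \itemsep 0pt
\item[{\rm (i)}] For each $t\geq\frac12$ there is $t'$ with $|t'-t|\leq\frac12$ and
$f_{i+1}(t')\leq f_i(t)+w_i/2$.
\item[{\rm (ii)}] For each $t\geq\frac r2$ there are $t',t''\in[t-\frac r2,t+\frac r2]$
with $f_i(t')\leq f_i(t)-D$ and $f_i(t'')\geq f_i(t)+D$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:link}, $f_{i+1}^-(t)\leq f_i^+(t)\leq f_i(t)+w_i/2$, which is (i).
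Applying (i) $r$ times, we find $t'$ within $r/2$ of $t$ such that
$f_i(t')+\ell=f_{i+r}(t')\leq f_i(t)+W/2$. In the same way, $r$ applications of
$f_{i-1}^+(t)\geq f_i^-(t)\geq f_i(t)-w_i/2$ give $t''$ with
$f_i(t'')-\ell\geq f_i(t)-W/2$.
\end{proof}

\begin{theorem} \label{thm:upper}
If an ordered schedule that uses $r$ of the agents patrols a circle of length $\ell$,
then $\ell\leq (W+rw_{\min})/2\leq\Phi_r$. In particular, $\Lord\leq\Phi$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:round}(ii) to the slowest agent used. In time $r/2$ it moves by
at most $rw_{\min}/2$, so $D\leq rw_{\min}/2$. Moreover, $W\leq S_r$ and
$w_{\min}\leq v_r$.
\end{proof}

\begin{corollary} \label{cor:2/3}
For all speeds, every ordered schedule has idle time at least
$\frac23\min\{\idle(\A_1),\idle(\A_2)\}$. The constant $\frac23$ is best possible.
\end{corollary}
\begin{proof}
Let $\ell_1=S_k/2$ and $\ell_2=\max_r rv_r$ be the lengths patrolled by $\A_1$ and
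$\A_2$. Then $\Phi\leq\ell_1+\ell_2/2\leq\frac32\max\{\ell_1,\ell_2\}$. The schedules
of $\A_3$ are ordered, so the second claim follows from~\eqref{eq:train}, which
is~\cite[Proposition~1]{DGT14}.
\end{proof}

\section{A Nearly Optimal Ordered Schedule} \label{sec:convoy}

\paragraph{Convoys.}
Fix $r$ and put $u=v_r$, so that $\Phi_r=\sum_{i\leq r}(v_i+u)/2$. We let all $r$
agents drift around the circle with average velocity $u$, and try to obtain a
contribution of $(v+u)/2$ from an agent of speed $v$. For this, neighbors should turn
in step, although their speeds differ.

Call a sequence of functions $g_1,\ldots,g_n:\RR\to\RR$ a \emph{convoy of span
$\sigma$} if for all $t$,
$$ g_1^-(t)\leq ut, \qquad g_{j+1}^-(t)\leq g_j^+(t) \quad (1\leq j<n), \qquad
g_n^+(t)\geq ut+\sigma . $$
The functions are allowed to cross for now. The single function $ut+u/2$, a
\emph{runner}, is a convoy of span $u$. Convoys of spans $\sigma$ and $\sigma'$ can be
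concatenated into one of span $\sigma+\sigma'$, by adding $\sigma$ to all functions of
the second. The next lemma shows that a group of agents with comparable excess
speeds $v-u$ misses its target by at most $2u$, however large the group is.

\begin{lemma} \label{lem:group}
Let $w_1\geq\ldots\geq w_n>u$ satisfy $w_1-u\leq2(w_n-u)$. There is a convoy
$g_1,\ldots,g_n$ of span $\sum_{j=1}^n (w_j+u)/2-2u$ in which $g_j$ is piecewise
linear and $w_j$-Lipschitz.
\end{lemma}
\begin{proof}
Put $P=w_n/(w_n-u)$, and for $w\geq w_n$ define the zigzag
$$ Z_w(t)=\min_{m\in\ZZ}\,\bigl(mPu+w|t-mP|\bigr). $$
It is nondecreasing in $w$. Starting from $Z_w(mP)=mPu$, it rises with slope $w$ for
time $P(w+u)/(2w)$, and then falls with slope $-w$ for time $P(w-u)/(2w)$. By the
choice of $P$, both durations are at least $\frac12$. Also,
\begin{equation} \label{eq:amp}
0\leq Z_w(t)-ut\leq A_w, \qquad\text{where } A_w=\frac{P(w^2-u^2)}{2w}.
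\end{equation}
We claim that for all $t$,
\begin{equation} \label{eq:zig}
Z_w^-(t+\tfrac12)+w/2\leq Z_w^+(t).
\end{equation}
It suffices to find $s\in[t-\frac12,t+\frac12]$ and $s'\in[t,t+1]$ with
$Z_w(s)-Z_w(s')=w/2$. If $Z_w$ is monotone on $[t,t+\frac12]$, take the two endpoints
of this interval. If the interval contains a peak $s$, take $s'=s+\frac12$. If it
contains a valley $s'$, take $s=s'-\frac12$. This proves~\eqref{eq:zig}.

By~\eqref{eq:amp}, $Z_w^-(t+\frac12)\geq ut$ and $Z_w^+(t-\frac12)\leq ut+A_w$.
Hence~\eqref{eq:zig} gives
\begin{equation} \label{eq:ends}
Z_w^+(t)\geq ut+w/2 \qquad\text{and}\qquad Z_w^-(t)\leq ut+A_w-w/2 .
\end{equation}
Now put $B=A_{w_1}-w_1/2$ and
$$ g_j(t)=Z_{w_j}\Bigl(t+\frac{j-1}{2}\Bigr)+\frac{w_1+\ldots+w_{j-1}}{2}-B . $$
Since $Z_{w_{j+1}}\leq Z_{w_j}$, inequality~\eqref{eq:zig} with $w=w_j$ shows that
$g_{j+1}^-\leq g_j^+$. By~\eqref{eq:ends}, $g_1^-(t)\leq ut$ and
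$$ g_n^+(t)\geq ut+\sum_{j=1}^n\frac{w_j+u}{2}-\frac u2-B . $$
It remains to check that $B\leq 3u/2$. As $w_1-w_n\leq w_n-u$,
\begin{equation*}
A_{w_1}=\frac{w_1+u}{2}\left(1+\frac{u(w_1-w_n)}{w_1(w_n-u)}\right)
\leq\frac{w_1+u}{2}\left(1+\frac{u}{w_1}\right)\leq\frac{w_1}{2}+\frac{3u}{2}.
\qedhere
\end{equation*}
\end{proof}

If the agents of a convoy are sorted by speed, crossings can be removed at no cost.

\begin{lemma} \label{lem:uncross}
Let $g_1,\ldots,g_r$ be a convoy of span $\ell>0$ in which $g_i$ is $v_i$-Lipschitz
and $g_r(t)=ut+\ell-u/2$. Then $a_1,\ldots,a_r$ have an ordered schedule that patrols
a circle of length $\ell$.
\end{lemma}
\begin{proof}
Put $g_0=g_r-\ell$. Then $g_0^+(t)=ut$, so $g_{i+1}^-\leq g_i^+$ for $0\leq i<r$.
Define $f_0=g_0$ and
$$ h_i=\min\{g_i,\ldots,g_r\}, \qquad f_i=\max\{g_0,h_i\} \qquad (1\leq i\leq r). $$
The function $f_i$ is $v_i$-Lipschitz, because $g_0,g_i,\ldots,g_r$ are. Moreover,
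$f_0\leq f_1\leq\ldots\leq f_r=f_0+\ell$, so the schedule is ordered.

We verify the condition of Lemma~\ref{lem:link} for $0\leq i<r$ in the window of $t$.
It is clear if $f_i$ and $f_{i+1}$ agree somewhere in the window. Otherwise
$f_{i+1}>f_i\geq g_0$ throughout the window, and so $f_{i+1}=h_{i+1}\leq g_{i+1}$
there. Also $f_i\geq g_i$ there: this is trivial for $i=0$, and for $i\geq1$ the
inequalities $h_i\leq f_i<h_{i+1}$ force $h_i=g_i$. Thus
$f_{i+1}^-(t)\leq g_{i+1}^-(t)\leq g_i^+(t)\leq f_i^+(t)$.
\end{proof}

\paragraph{Algorithm $\A_4$.}
Choose $r$ with $\Phi_r=\Phi$, put $u=v_r$, and discard $a_{r+1},\ldots,a_k$. Each
remaining agent with $v_i-u\leq u/r$ becomes a runner; this includes $a_r$. Divide the
others into the groups
$$ G_j=\{a_i:\ 2^{j-1}u/r<v_i-u\leq2^ju/r\}, \qquad j=1,2,\ldots, $$
and turn each nonempty group into a convoy by Lemma~\ref{lem:group}. Concatenate the
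groups and the runners in the order $a_1,\ldots,a_r$. If the total span exceeds $ru$,
apply Lemma~\ref{lem:uncross}; otherwise use $\A_2$.

\begin{theorem} \label{thm:convoy}
For all speeds, $\A_4$ produces an ordered schedule that patrols a circle of length at
least
$$ \Phi-v_r\left(2\log_2\frac{rv_1}{v_r}+3\right), $$
where $r$ is the index chosen by the algorithm. Consequently,
$$ \Phi-v_1(2\log_2k+5)\leq\Lord\leq\Phi \qquad\text{and}\qquad
\frac{\Lord}{\Phi}\geq1-\frac{4\log_2N+3}{N}, $$
where $N=\Phi/v_r\geq\max\{r,S_k/(2v_1)\}$.
\end{theorem}
\begin{proof}
The length patrolled is at least the total span, which we compare with
$\Phi=\sum_{i\leq r}(v_i+u)/2$. A runner loses $(v_i-u)/2\leq u/(2r)$, so the runners
together lose at most $u/2$. Each nonempty group $G_j$ loses $2u$, and satisfies
$j<\log_2(rv_1/u)+1$. This proves the first bound.

The second bound follows from $v_r\log_2(v_1/v_r)\leq v_1$ and
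Theorem~\ref{thm:upper}. Finally, $\Phi$ is at least each of $rv_r$, $v_1$ and $S_k/2$.
This gives the lower bounds on $N$, as well as $rv_1/v_r\leq N^2$, and the last bound
follows.
\end{proof}

\paragraph{Remark.}
For the evenly spaced speeds $v_i=(k+1-i)/k$, both $\A_1$ and $\A_2$ patrol length
$k/4+O(1)$. Here $\Phi=k/3+O(1)$, with the maximum at $r=2k/3+O(1)$. So $\A_4$ discards
about a third of the agents and patrols length $k/3-O(\log k)$.

\section{The Logarithmic Error Term Is Necessary} \label{sec:log}

Algorithm $\A_4$ pays once for each scale of the excess speed. We show that for
$v_i=1+1/i$ every ordered schedule pays for a constant fraction of the scales. The
idea is that an agent must spend its spare time in long pieces in order to contribute
fully. This makes its progress uneven over a distance that depends on its speed,
whereas neighbors must progress almost alike.

In the next three lemmas we fix an ordered schedule that patrols the circle, keep the
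notation of Section~\ref{sec:upper}, and assume that $D>0$ and $w_{\min}\geq1$.
The schedule need not be periodic.

\begin{lemma} \label{lem:drift}
As $t\to\infty$, either every $f_i(t)$ tends to $+\infty$, or every $f_i(t)$ tends to
$-\infty$.
\end{lemma}
\begin{proof}
Applying Lemma~\ref{lem:round}(ii) $n$ times, starting at time $nr/2$, we find two
values of $f_1$ that differ by at least $nD$. So $f_1$ is unbounded. By the same lemma,
the maximum and the minimum of $f_1$ on an interval $[0,t]$ are attained within $r/2$
of an endpoint. Therefore
$$ \max_{[0,t]}|f_1|\leq\max\{|f_1(0)|,|f_1(t)|\}+rw_1/2 , $$
and so $|f_1(t)|\to\infty$. The claim follows, since $f_1$ is continuous and each
$f_i-f_1$ is bounded.
\end{proof}

\paragraph{Last visits.}
After reflecting the circle if necessary, assume that the limit is $+\infty$. For large
$x$ let
$$ T_i(x)=\max\{t:\ f_i(t)\leq x\}. $$
Then $f_i(T_i(x))=x$, and for $h>0$,
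\begin{equation} \label{eq:T}
T_i(x+h)-T_i(x)\geq h/w_i, \qquad T_i(x+D)-T_i(x)\leq r/2 .
\end{equation}
The second inequality follows from Lemma~\ref{lem:round}(ii) at time $T_i(x+D)$. Also
$T_i(x)\geq T_{i+1}(x)\geq T_{i+r}(x)=T_i(x-\ell)$. Hence $T_j(x+h)-T_i(x)$ is a bounded
function of $x$ for any fixed $i$, $j$ and $h$.

For a bounded measurable function $\varphi$ defined for large $x$, let $\Av\varphi$ be
the limit of $\frac1n\int_n^{2n}\varphi(x)\,dx$ along a fixed nonprincipal ultrafilter
on the positive integers. We use only that this average is linear, monotone, invariant
under translations of $x$, and that $\Av 1=1$. The quantity $\Av[T_i(x+h)-T_i(x)]$ does
not depend on $i$, because $T_j-T_i$ is bounded. It is nonnegative and additive in
$h>0$, so it equals $\mu h$ for a constant $\mu$. By~\eqref{eq:T},
\begin{equation} \label{eq:mu}
1/w_{\min}\leq\mu\leq r/(2D).
\end{equation}
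We think of $\lambda_i=\mu-1/w_i\geq0$ as the spare time of the $i$th agent per unit of
distance. Define its \emph{slack} and its \emph{unevenness} by
\begin{align*}
e_i(x)&=T_{i+1}(x+w_i/2)-T_i(x)+\tfrac12, \qquad \eps_i=\Av e_i,\\
R_i(h)&=\Av\bigl|T_i(x+h)-T_i(x)-\mu h\bigr| .
\end{align*}
Lemma~\ref{lem:round}(i) at time $T_i(x)$ shows that $e_i(x)\geq0$. Both $\eps_i$ and
$R_i(h)$ have period $r$ in $i$.

\begin{lemma} \label{lem:slack}
For all $i$ and all $h>0$:
\begin{enumerate} \itemsep 0pt
\item[{\rm (i)}] $\eps_1+\ldots+\eps_r\leq\Phi-\ell$;
\item[{\rm (ii)}] $|R_{i+1}(h)-R_i(h)|\leq2\eps_i$;
\item[{\rm (iii)}] $R_i(h)\leq2\lambda_ih$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We have $\eps_i=\mu w_i/2+\Av[T_{i+1}-T_i]+\frac12$ and
$\Av[T_{r+1}-T_1]=-\mu\ell$. So by~\eqref{eq:mu} and Theorem~\ref{thm:upper},
$$ \sum_{i=1}^r\eps_i=\frac r2-\mu D\leq\frac{(W+rw_{\min})/2-\ell}{w_{\min}}
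\leq\Phi-\ell . $$

(ii) With $y=x+w_i/2$ we have
$T_{i+1}(y+h)-T_{i+1}(y)=T_i(x+h)-T_i(x)+e_i(x+h)-e_i(x)$. Subtract $\mu h$, apply the
triangle inequality, and take averages.

(iii) The function $T_i(x+h)-T_i(x)-\mu h$ has average $0$ and is at least
$-\lambda_ih$ by~\eqref{eq:T}.
\end{proof}

\begin{lemma} \label{lem:uneven}
If $4h$ is a positive integer and $\lambda_ih\leq\frac14$, then
$R_i(h)\geq(\lambda_i-4\eps_i)h$.
\end{lemma}
\begin{proof}
Let $\Delta(x)=T_i(x+\frac14)-T_i(x)-\frac{1}{4w_i}\geq0$. We first show that for all
large $x$,
\begin{equation} \label{eq:gap}
\Delta(x)\leq e_i(x) \qquad\text{or}\qquad \Delta(x)\geq\tfrac12 .
\end{equation}
Write $t=T_i(x)$, $e=e_i(x)$ and $y=x+w_i/2$. From time $T_{i+1}(y)=t+e-\frac12$ on, we
have $f_{i+1}\geq y$. So for every $\eta>0$, Lemma~\ref{lem:link} gives a time $s$ in the
window of $t+e+\eta$ with $f_i(s)\geq y$. The speed limit implies $|s-t|\geq\frac12$,
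and $s>t-\frac12$, so $s\geq t+\frac12$. Letting $\eta\to0$, we obtain
$s\in[t+\frac12,t+\frac12+e]$ with $f_i(s)\geq y$.

Let $t'=T_i(x+\frac14)$. Since $f_i(t')=x+\frac14$, we have
$|s-t'|\geq\frac12-\frac1{4w_i}$. If $t'\leq s$, then $t'\leq t+e+\frac1{4w_i}$, that
is, $\Delta(x)\leq e$. If $t'>s$, then $t'\geq t+1-\frac1{4w_i}$, and so
$\Delta(x)\geq1-\frac1{2w_i}\geq\frac12$. This proves~\eqref{eq:gap}.

Now let $X(x)=\sum_{m=0}^{4h-1}\Delta(x+m/4)$ and $Y(x)=\sum_{m=0}^{4h-1}e_i(x+m/4)$.
By~\eqref{eq:gap}, for each $x$ we have $X(x)\leq Y(x)$ or
$X(x)\geq\frac12\geq2\lambda_ih$. In both cases,
$$ |T_i(x+h)-T_i(x)-\mu h|=|X(x)-\lambda_ih|\geq\lambda_ih-Y(x). $$
The lemma follows, since $\Av Y=4h\eps_i$.
\end{proof}

\begin{theorem} \label{thm:log}
Let $v_i=1+1/i$ for $i=1,\ldots,k$. For all sufficiently large $k$,
$$ \frac{\ln k}{4000}\leq\Phi-\Lord\leq4\log_2k+10 . $$
\end{theorem}
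\begin{proof}
The upper bound is given by Theorem~\ref{thm:convoy}. For the lower bound, consider an
ordered schedule with $r$ agents that patrols length $\ell=\Phi-\delta$. We may assume
that $\delta\leq\ln k$. Here $\Phi_r=r+(H_r+1)/2$, so $\Phi=\Phi_k$, and
Theorem~\ref{thm:upper} shows that at most $\delta$ agents are discarded. Moreover,
$D\geq\ell-S_k/2=(k+1)/2-\delta>0$, so the preceding lemmas apply.
By~\eqref{eq:mu},
$$ 1-\frac1{r+1}\leq\mu\leq\frac{k}{k+1-2\delta},
\qquad\text{and hence}\qquad \mu=1+O\Bigl(\frac{\log k}{k}\Bigr). $$

Call $p$ a \emph{scale} if it is a power of $100$ in $[k^{1/4},k^{1/2}]$. The number of
scales is $M\geq\ln k/(4\ln100)-1$. The \emph{class} of $p$ consists of those agents among
$a_p,\ldots,a_{2p-1}$ that the schedule uses. The classes are disjoint, and the class of
$p$ has at least $p/2$ members. The spare time of $a_q$ is $\mu-1+\frac1{q+1}$.
So for large $k$,
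$$ \frac1{3p}\leq\lambda_i\leq\frac2p
\qquad\text{whenever $f_i$ belongs to an agent in the class of $p$.} $$

Call a scale \emph{good} if the sum of the $\eps_i$ over its class is at most
$\frac1{100}$. If at least $M/2$ scales are not good, then $\delta\geq M/200$ by
Lemma~\ref{lem:slack}(i).

Otherwise, for each good scale $p$ choose a representative $f_i$ in its class with
$\eps_i\leq\frac1{50p}$. Lemma~\ref{lem:uneven} with $h=p/8$ gives
$$ R_i(p/8)\geq\frac1{24}-\frac1{100}>\frac3{100}. $$
If $f_j$ represents a larger scale, then $\lambda_j\leq\frac2{100p}$, and
Lemma~\ref{lem:slack}(iii) gives $R_j(p/8)\leq\frac1{200}$. Thus for any two
representatives there is an $h$ at which their unevenness differs by more than
$\frac2{100}$. The representatives cut the cyclic sequence of agents into at least
$M/2\geq2$ blocks, each running from one representative up to, but excluding, the next.
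By Lemma~\ref{lem:slack}(ii), the $\eps_i$ in each block sum to at least $\frac1{100}$.
So again $\delta\geq M/200$.

Since $800\ln100<3700$, we have $M/200\geq(\ln k)/4000$ for large $k$.
\end{proof}

\section{An Improved Idle Time with One Overtaking Agent} \label{sec:pass}

We now let $a_1$ run around the circle at full speed. Every other agent reverses its
direction when $a_1$ goes by, so that $a_1$ supplies the visits lost in turning. The
idea of timing the turns of slow agents so that one fast agent repairs all of them is
due to Haeupler et~al.~\cite[Theorem~2.3]{HKMPP19}, who used it on a segment with slow
agents of equal speed. The quantities $b_i$ below appear in their upper bound for the
segment~\cite[Theorem~2.1]{HKMPP19}. To beat $\Phi$ by a factor close to $2$ we need slow
agents of many different speeds, and the following version allows this.

\begin{theorem} \label{thm:pass}
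Let $k\geq2$, and put $b_i=v_1v_i/(v_1+v_i)$ for $2\leq i\leq k$. There is a schedule in
which no two of $a_2,\ldots,a_k$ pass each other, and which patrols a circle of length
$$ \ell=\frac{b_2+\sum_{i=2}^kb_i}{1+b_2/v_1}\geq\frac{S_k-v_1}{1+2v_2/v_1}. $$
\end{theorem}
\begin{proof}
The inequality follows from $b_i\geq v_iv_1/(v_1+v_2)$ and
$1+b_2/v_1=(v_1+2v_2)/(v_1+v_2)$. Let $f_1(t)=v_1t$, and let $\Lambda=\ell/v_1$ be the
duration of a lap. If $\Lambda\leq1$, then $a_1$ patrols the circle alone. Assume that
$\Lambda>1$.

Put $b_{k+1}=0$, so that $b_2\geq\ldots\geq b_{k+1}$. Let $c_2=-b_2(\Lambda-1)$ and
$c_{j+1}=c_j+b_j$. The choice of $\ell$ gives $c_{k+1}=\ell$. For $2\leq i\leq k+1$ and
$z\in[0,\Lambda]$, define
$$ h_i(z)=\max\Bigl\{0,\ \min_{i\leq j\leq k+1}(c_j+b_jz)\Bigr\}. $$
The function $h_i$ is nondecreasing and $b_i$-Lipschitz, and
$0\leq h_2\leq\ldots\leq h_{k+1}=\ell$. Let $0\leq z\leq\Lambda-1$. Then $h_2(z)=0$.
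Also $h_i(z+1)\geq h_{i+1}(z)$ for $2\leq i\leq k$, because
$c_j+b_j(z+1)\geq c_{j+1}+b_{j+1}z$ for $j\leq k$, and the term with $j=k+1$ is constant.
Consequently,
\begin{equation} \label{eq:cover}
\bigcup_{i=2}^k h_i\bigl([z,z+1]\bigr)=[0,\ell] \qquad (0\leq z\leq\Lambda-1).
\end{equation}

At a point $x\in[0,\ell]$ we use the \emph{local time} $\theta=t-x/v_1$. Agent $a_1$
visits $x$ whenever $\theta$ is a multiple of $\Lambda$. Let $\zeta(\theta)\in[0,\Lambda]$
be the distance from $\theta$ to the nearest multiple of $2\Lambda$. For $2\leq i\leq k$,
let $f_i(t)$ be the solution $x$ of
$$ x=h_i\bigl(\zeta(t-x/v_1)\bigr). $$
Since $b_i<v_1$, the left side minus the right side is continuous and strictly increasing
in $x$. So there is a unique solution, and $0\leq f_2\leq\ldots\leq f_k\leq\ell$. If $f_i$
changes by an amount $d\geq0$ in time $\tau$, then $d\leq b_i(\tau+d/v_1)$, which is
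equivalent to $d\leq v_i\tau$. Thus the speed limits hold.

Fix $x\in[0,\ell]$. A closed time interval of length $1$ corresponds to a closed interval
$J$ of local times, also of length $1$. If $J$ contains a multiple of $\Lambda$, then $a_1$
visits $x$. Otherwise $\zeta$ maps $J$ onto an interval $[z,z+1]\subseteq[0,\Lambda]$.
By~\eqref{eq:cover}, there are $i$ and $\theta\in J$ with $x=h_i(\zeta(\theta))$, and $a_i$
visits $x$ at local time $\theta$.
\end{proof}

\begin{corollary} \label{cor:1/2}
For the harmonic speeds $v_i=1/i$, $i=1,\ldots,k$, where $k\geq2$,
$$ \frac{H_k}{2}\leq\Lord\leq\frac{H_k+1}{2} \qquad\text{and}\qquad
H_k-\ln\ln k-O(1)\leq L\leq H_k , $$
and the lower bound on $L$ is attained with $a_1$ involved in all the overtaking.
Over all $k$ and all speeds, the supremum of $L/\Lord$ is $2$, and the infimum of the
ratio of the optimal idle time to $\min\{\idle(\A_1),\idle(\A_2)\}$ is $\frac12$.
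\end{corollary}
\begin{proof}
The bounds on $\Lord$ come from $\A_1$ and Theorem~\ref{thm:upper}, and the upper bound on
$L$ is the volume bound. Let $m=\lceil H_k\rceil$, so that $2\leq m\leq k$, and apply
Theorem~\ref{thm:pass} to the agents $a_1,a_m,a_{m+1},\ldots,a_k$. This gives
$$ L\geq\frac{H_k-H_{m-1}}{1+2/m}\geq H_k-H_{m-1}-2=H_k-\ln\ln k-O(1). $$
For these speeds $\A_1$ and $\A_2$ patrol lengths $H_k/2$ and $1$. So the two ratios tend
to $2$ and $\frac12$ as $k\to\infty$. No instance goes beyond these values, because
$L\leq S_k$ and the ordered schedule of $\A_1$ patrols length $S_k/2$.
\end{proof}

\paragraph{Remark.}
Three distinct speeds suffice to make overtaking necessary. Take one agent of speed $32$,
$27$ agents of speed $4$, and $42$ agents of speed $1$. Then $\Phi=\Phi_{28}=\Phi_{70}=126$,
while Theorem~\ref{thm:pass} gives
$\ell=\frac9{10}\left(28\cdot\frac{32}{9}+42\cdot\frac{32}{33}\right)>126.2$.
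So no ordered schedule is optimal for these agents, whichever of them it discards.

\end{document}
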